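\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[margin=1.2in]{geometry}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb}
\usepackage[small]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\out}{\varnothing}
\newcommand{\supp}{\mathrm{supp}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Transport without Alignment:\\
{\large Lotteries and Approximate Stability in Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenique, Root, and Sandomirskiy show that, under aligned preferences, an inequality-loving planner solving an optimal transport problem selects an approximately stable matching. We show that a lottery can replace alignment. Split each type of agent among finitely many lottery tickets, and let the same planner score a couple by the smaller of its two ticket-augmented utilities. In every two-sided market with continuous utilities in $[0,1]$, and for all populations, every optimum is $\ep$-stable outside a fraction $\delta$ of couples. For small $\delta\le\ep$, the construction uses $O(\log(1/\delta)/(\ep\delta))$ tickets. We prove a matching lower bound for costs that depend only on utilities and tickets; the dependence on $\delta$ is optimal for arbitrary costs. With three sides, no lottery and no cost guarantee approximate stability, even with two types per side.
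\end{abstract}

\section{Introduction}

Does a stable matching maximize anything? With transfers, it maximizes total surplus. Without transfers, \citet*{ERS}, henceforth ERS, give an answer for markets with aligned preferences, where both partners derive the same utility $U(x,y)$ from a match. Any matching that maximizes the total of $\exp(\alpha U)$ is stable up to an error of $(\ln 2)/\alpha$. Stability thus becomes a limit of optimal transport problems. The result has content because the objective is fixed in advance: one formula works for every distribution of types.

This paper asks how far the result extends. Alignment looks indispensable, and in a precise sense it is. When agents have outside options, a transport objective that always selects stable matchings must itself, after a normalization, respect the preferences of both sides (Proposition~\ref{prop_no_lottery}).

Our main result is that the obstacle disappears if the planner may tell identical agents apart by lot. Let $u(x,y)$ and $v(x,y)$ be the partners' utilities, continuous with values in $[0,1]$ and otherwise unrelated. Give each agent a numerical ticket, independently of type, and score a couple holding tickets $s$ and $t$ by
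\begin{equation}\label{eq_potential}
U=\min\{u(x,y)+s,\ v(x,y)+t\}.
\end{equation}
For a suitable geometric lottery, every maximizer of the total of $\exp(\alpha U)$ is approximately stable \emph{for the original preferences}: once a fraction $\delta$ of couples is set aside, no two agents can both gain more than $\ep$ by matching with each other (Theorem~\ref{th_main}). The lottery and $\alpha$ depend on $\ep$ and $\delta$ alone. As these tend to zero, all limit points are exactly stable.

We then determine how large the lottery must be. Suppose the planner's objective depends only on utilities and tickets. For small $\delta\le\ep$, the least number of tickets that suffices in all markets is of order
\[
\frac{1}{\ep\delta}\,\ln\frac1\delta ,
\]
so the construction is optimal up to a constant factor. For fixed $\ep<1/2$, its dependence on $\delta$, including the logarithm, cannot be improved even by an arbitrary objective tailored to one market with three types per side (Theorem~\ref{th_lower}).

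Finally, the construction stops at two sides. The theorem of ERS holds for any number of sides. We exhibit a three-sided market in which no lottery and no transport objective guarantee small errors. The same is true of every continuous quasi-concave objective and every continuous matching rule (Theorem~\ref{th_three}).

\paragraph{Related literature.}
The closest work is ERS. Under alignment, the lexicographic optimality of stable matchings appears in \citet*{GGH}. ERS go beyond alignment in two ways. They allow utilities near a common potential, at the cost of an error proportional to the misalignment, and they add independent pair-specific shocks to an aligned market. Neither covers systematic disagreement between the sides. The survey by \citet{FG} treats alignment as a special route to optimal transport and cautions that general markets without transfers need not have a scalar surplus. We know of no earlier transport representation that covers arbitrary preferences with an objective independent of the populations.

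Other links between stability and optimization are of a different kind. \citet{VV} describes stable matchings by a linear program that has stability among its constraints. In the large random markets of \citet{Menzel} and \citet{Peski}, stable matchings have a deterministic limit, which P\k{e}ski shows to maximize welfare plus entropy. There the noise changes agents' preferences, whereas our tickets change no one's ranking of partners. In complexity theory, stable marriage and greedy matching are reducible to each other through circuit simulations \citep*{MS,CFL}. This is an earlier sense in which aligned markets can encode general ones. \citet{OR} compute almost stable matchings by a distributed version of deferred acceptance.

Several of our ingredients have precedents. The dual prices in our problem approximately satisfy the constraints of the exponentially transferable utility model of \citet*{GKW}. Exponential random shifts are used to decompose graphs by \citet*{MPX}. Our comparison of two price systems is a quantitative relative of the decomposition lemma of \citet{DG}. The lower bounds use the acyclicity of changes in optimal flows \citep{GV} and the sensitivity of stable matchings to imbalance \citep*{AKL}. \citet{ST} show that, with finitely many types and strict preferences, the set of exactly stable matchings is discontinuous in the population wherever it is not a singleton. Theorems~\ref{th_main} and~\ref{th_lower} measure what it takes for a transport problem to follow these jumps approximately.

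\section{Motivation}\label{sec_motivation}

Consider a district with two types of students and two types of schools, labeled $0$ and $1$. Schools give priority to students with their own label, while students prefer the other school:
\[
(u,v)=(\tfrac12,1)\ \text{ if }x=y,\qquad\qquad (u,v)=(1,\tfrac12)\ \text{ if }x\neq y.
\]
Staying unmatched yields zero. Along the sequence of couples
\[
(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0),
\]
the agent who stays at each step obtains a better partner. No function of couples can increase along a cycle, so the market is not aligned.

Now hand out tickets, and call a couple \emph{balanced} if $u+s=v+t$. On balanced couples, the score~\eqref{eq_potential} represents the preferences of both partners, because adding a personal constant to a utility function leaves the ranking unchanged. Follow the same cycle through balanced couples, letting the agent who stays keep his ticket:
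\begin{center}
\begin{tabular}{l|ccccc}
couple $(x,y)$ & $(0,0)$ & $(0,1)$ & $(1,1)$ & $(1,0)$ & $(0,0)$\\ \hline
student's ticket $s$ & $0.5$ & $0.5$ & $1.5$ & $1.5$ & $2.5$\\
school's ticket $t$ & $0$ & $1$ & $1$ & $2$ & $2$\\
score $U$ & $1$ & $1.5$ & $2$ & $2.5$ & $3$
\end{tabular}
\end{center}
We return to the original types with higher tickets. The cycle has become a spiral, along which a potential can increase. If the lottery is spread over a wide range, nearby tickets are almost equally common, and asking couples to be balanced is a mild restriction.

This observation does not yet give stability. Two agents can form a balanced couple only if their tickets differ by at most $1$, and under a wide lottery few pairs do. The planner could treat the holders of high tickets in one way and the holders of low tickets in another, leaving blocking pairs between the two groups. We need the planner to resolve conflicts in the same way at almost all ticket levels.

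Two symmetries deliver this. Raising all tickets by the same amount multiplies $\exp(\alpha U)$ by a constant. Under a geometric lottery, it also multiplies all masses by a constant. Apart from the two ends of the lottery, the planner's problem therefore looks the same at every level. The proof shows that the ends have little influence, uniformly over markets.

\section{Stability and lotteries}\label{sec_results}

A \textbf{market} consists of complete separable metric spaces of types $X$ and $Y$ and continuous utilities $u,v\colon X\times Y\to[0,1]$. In a couple $(x,y)$, type $x$ receives $u(x,y)$ and type $y$ receives $v(x,y)$. \textbf{Populations} are Borel probability measures $\mu$ on $X$ and $\nu$ on $Y$. A \textbf{matching} is an element of $\Pi(\mu,\nu)$, the set of distributions on $X\times Y$ with these marginals.

A set $G\subset X\times Y$ is $\ep$-stable if it contains no couples $(x_1,y_1)$ and $(x_2,y_2)$ with
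\begin{equation}\label{eq_block}
u(x_1,y_2)>u(x_1,y_1)+\ep\qquad\text{and}\qquad v(x_1,y_2)>v(x_2,y_2)+\ep.
\end{equation}
When~\eqref{eq_block} holds, we say that $(x_1,y_2)$ blocks. A matching $\pi$ is $(\ep,\delta)$-\textbf{stable} if $\pi(G)\geq1-\delta$ for some $\ep$-stable Borel set $G$, and \textbf{stable} if it is $(0,0)$-stable. For $u=v$ and $\delta=0$, this is the $\ep$-stability of ERS.

A \textbf{lottery} is a probability distribution $\lambda$ on a finite set $S$ of \textbf{tickets}. A share $\lambda(s)$ of each type holds ticket $s$. A \textbf{scheme} consists of a lottery and a bounded continuous \textbf{surplus} $w(x,s,y,t)$, the negative of a transport cost. Given the populations, the planner solves
\begin{equation}\label{eq_planner}
\max_{\gamma\in\Pi(\mu\times\lambda,\ \nu\times\lambda)}\ \int w\diff\gamma.
\end{equation}
We call a feasible $\gamma$ a plan. An \textbf{outcome} is the marginal on $X\times Y$ of an optimal plan. The scheme \textbf{guarantees} $(\ep,\delta)$-stability in a market if, for all populations, every outcome is $(\ep,\delta)$-stable.

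In this language, Theorem~1 of ERS says that if $u=v$ and $\alpha>0$, a single ticket and the surplus $\exp(\alpha u)$ guarantee $((\ln 2)/\alpha,0)$-stability.

\subsection{A transport problem for every two-sided market}

\begin{theorem}\label{th_main}
For all $\ep,\delta\in(0,1)$, there is a lottery on at most
\[
\frac{264}{\ep\delta}\,\ln\frac{24}{\ep\delta}
\]
real numbers with the following property. In every market and for every $\alpha\geq 3/\ep$, this lottery and the surplus
\begin{equation}\label{eq_surplus}
w(x,s,y,t)=\exp\big(\alpha\cdot\min\{u(x,y)+s,\ v(x,y)+t\}\big)
\end{equation}
guarantee $(\ep,\delta)$-stability.
\end{theorem}

The lottery is a truncated geometric distribution on a grid with step about $\ep/2$, and its mean is about $8/\delta$. Maximizing the total of~\eqref{eq_surplus} is the same as minimizing the Atkinson index that ERS associate with the potential~\eqref{eq_potential}. So the planner is exactly theirs, placed in an auxiliary aligned market whose types are pairs $(x,s)$ and $(y,t)$. None of the bounds depends on the number of types or on a modulus of continuity.

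The proof is in Appendix~\ref{app_main}; here is the idea. Problem~\eqref{eq_planner} has nonnegative dual prices $\varphi(x,s)$ and $\psi(y,t)$. Suppose they were exactly of the form $e^{\alpha(s+A(x))}$ and $e^{\alpha(t+B(y))}$. For matched couples, $\varphi+\psi=w$ would give $u\geq A(x)$ and $v\geq B(y)$. For an arbitrary pair with balanced tickets, $\varphi+\psi\ge w$ would read
\[
e^{\alpha(A(x)-u(x,y))}+e^{\alpha(B(y)-v(x,y))}\geq 1.
\]
One of the two agents could then gain at most $(\ln2)/\alpha$. To obtain an approximate version of this structure, we compare the optimal plan with a shifted copy of itself. Prices at the top of the lottery are exponentially large and can dominate the objective, so we make the comparison on a logarithmic scale.

\begin{corollary}\label{cor_exact}
\begin{enumerate}
\item Fix a market and populations, and let $\pi_k$ be outcomes of the schemes in Theorem~\ref{th_main} with $\ep_k,\delta_k\to0$. The sequence has weak limit points, and each of them is stable.
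\item Consider $N$ agents on each side with strict preferences, uniform populations, and utilities $1-\mathrm{rank}/N$. If $\ep,\delta<1/N$, then every decomposition of an outcome into deterministic matchings includes one that is stable in the sense of \citet{GS}.
\end{enumerate}
\end{corollary}

Existence of stable matchings in this setting is known \citep{GK}. The corollary shows that they can be reached by optimization.

\subsection{How many tickets are needed?}

We begin with the case of no lottery. Outside options are modeled by a type $\out$ on each side, with $u=v=0$ for every couple involving $\out$. We call the other types \textbf{real}.

\begin{proposition}\label{prop_no_lottery}
Consider a market with outside options in which $u,v>\ep\ge0$ for all couples of real types. Suppose that a scheme with one ticket guarantees $(\ep,\delta)$-stability for some $\delta<1/2$. Then there is a function $V$ such that, for all real types,
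\begin{align*}
u(x,y)>u(x,y')+\ep\ &\Longrightarrow\ V(x,y)>V(x,y'),\\
v(x,y)>v(x',y)+\ep\ &\Longrightarrow\ V(x,y)>V(x',y).
\end{align*}
\end{proposition}

For $\ep=0$ and strict preferences, $V$ is a potential, so the real types have aligned preferences.\footnote{\citet{Pycia} shows that alignment is necessary for a different purpose: the existence of stable outcomes on rich domains of coalition-formation problems.}

For the general bounds, we use a family of markets $M_N$, $N\geq2$. Each side has an outside option and $N$ real types, identified with residues modulo $N$. The \textbf{offset} of a real couple $(x,y)$ is the number $k\in\{0,\ldots,N-1\}$ congruent to $y-x$. Utilities are
\[
u(x,y)=\frac{k+1}{N}\qquad\text{and}\qquad v(x,y)=\frac{N-k}{N}.
\]
The market of Section~\ref{sec_motivation} is $M_2$. Call a scheme \textbf{welfarist} if its surplus has the form $h(u(x,y),v(x,y),s,t)$. No monotonicity of $h$ is required. The scheme in Theorem~\ref{th_main} is welfarist.

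\begin{theorem}\label{th_lower}
Let $0<\delta\leq10^{-3}$.
\begin{enumerate}
\item If $0\le\ep<1/2$, every scheme that guarantees $(\ep,\delta)$-stability in $M_2$ has at least $\dfrac{\ln(1/\delta)}{96\,\delta}$ tickets.
\item If $0<\ep\leq1/6$ and $N=\lceil1/\ep\rceil-1$, every welfarist scheme that guarantees $(\ep,\delta)$-stability in $M_N$ has at least $\dfrac{\ln(1/\delta)}{96\,\ep\delta}$ tickets.
\end{enumerate}
\end{theorem}

When $\delta\leq\ep$, part~2 matches Theorem~\ref{th_main} up to an absolute constant. Part~1 matches it for each fixed $\ep\in(0,1/2)$. It also shows that, for such $\ep$, no finite lottery achieves $\delta=0$.

The proof, in Appendix~\ref{app_lower}, explains why a geometric lottery is the right one. In $M_N$, an imbalance of order $\delta$ decides which side gets its favorite partners. A small change in the populations must therefore rematch almost everyone. In a transport problem, such a change propagates along an acyclic flow. Order the tickets along this flow. The holders of a ticket can be displaced only by the imbalance accumulated so far, so most tickets must be small relative to the total mass preceding them. Cumulative mass can thus grow only at a slow geometric rate, and it must grow from about $\delta$ to $1$.

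\subsection{Markets with three sides}

Consider finite sets of types $X_1,X_2,X_3$ and utilities $u_1,u_2,u_3$ on teams $z\in X_1\times X_2\times X_3$. A matching is a distribution over teams with given marginals. A set $G$ of teams is $\ep$-stable if there are no $z^1,z^2,z^3\in G$ such that the team $z=(z^1_1,z^2_2,z^3_3)$ satisfies $u_i(z)>u_i(z^i)+\ep$ for all $i$. The definitions of $(\ep,\delta)$-stability and of schemes carry over.

In our example, a team consists of a firm and two workers, one from each of two occupations. Firms are open or closed, and workers are senior or junior. All members of a team with a closed firm get $0$. At an open firm, the utilities of the firm, the first worker, and the second worker are:
\begin{center}
\begin{tabular}{l|cc}
 & second is junior & second is senior\\ \hline
first is junior & $(0,\ 1,\ 1)$ & $(1,\ 1,\ 1/2)$\\
first is senior & $(1,\ 1/2,\ 1)$ & $(1/2,\ 1,\ 1)$
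\end{tabular}
\end{center}
A firm wants exactly one senior, while seniors want to work together.

A \textbf{regular rule} is a correspondence with a closed graph that assigns to each profile of populations a nonempty convex set of matchings. The set of feasible plans varies continuously with the populations. By the maximum theorem, the outcomes of any scheme therefore form a regular rule, and so do the maximizers of any continuous quasi-concave objective. Continuous single-valued rules are regular too.

\begin{theorem}\label{th_three}
Let $\ep<1/2$ and $\delta<1/32$. In this market, every regular rule selects, for some populations, a matching that is not $(\ep,\delta)$-stable. In particular, no scheme guarantees $(\ep,\delta)$-stability.
\end{theorem}

Stable matchings exist for all the populations used in the proof (Appendix~\ref{app_three}). The difficulty is in moving between them. Seniors work apart when open firms are scarce and together when they are abundant. In the intermediate matchings that connect these two regimes, approximate stability ties \emph{more} open firms to \emph{fewer} senior pairs. A regular rule cannot pass through them as the number of open firms grows.

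\section{Discussion}

\emph{Transfers and waiting.} Problem~\eqref{eq_planner} is an assignment game in the sense of \citet{SS}. Theorem~\ref{th_main} thus associates with each two-sided market without transfers a single market with transfers and one hidden trait per agent. For all populations, the equilibrium matchings of the second market are approximately stable in the first. Tickets can also be read as arrival times. Let a clock $\tau$ run downward, and let an agent with ticket $s$ accept any partner worth at least $\tau-s$. Then~\eqref{eq_potential} is the moment at which a couple becomes mutually acceptable. This is close in spirit to the use of waiting as a price by \citet{GH}.

\medskip
\emph{Scope.} The planner favors inequality in ticket-augmented utilities, and tickets are large relative to utilities. Our results therefore extend the transport representation of ERS, but not their conclusions about inequality in actual utilities. The lottery splits each type exactly; we make no claim about a finite market in which each agent draws one ticket. Two quantitative questions remain open. When $\ep$ is much smaller than $\delta$, our bounds differ by a factor of order $\ln(1/(\ep\delta))/\ln(1/\delta)$. We also do not know whether the factor $1/\ep$ is necessary for schemes that are not welfarist.

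\begin{thebibliography}{99}\small

\bibitem[Ashlagi et~al.(2017)Ashlagi, Kanoria, and Leshno]{AKL}
I.~Ashlagi, Y.~Kanoria, and J.~Leshno (2017). Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy} 125(1).

\bibitem[Cook et~al.(2014)Cook, Filmus, and L\^e]{CFL}
S.~Cook, Y.~Filmus, and D.~T.~M.~L\^e (2014). The complexity of the comparator circuit value problem. \emph{ACM Transactions on Computation Theory} 6(4).

\bibitem[Demange and Gale(1985)]{DG}
G.~Demange and D.~Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53(4).

\bibitem[Echenique et~al.(2024)Echenique, Root, and Sandomirskiy]{ERS}
F.~Echenique, J.~Root, and F.~Sandomirskiy (2024). Stable matching as transport: A welfarist perspective on market design. arXiv:2402.13378.

\bibitem[Fahli and Galichon(2026)]{FG}
A.~Fahli and A.~Galichon (2026). Optimal transport in economics. arXiv:2609.06277.

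\bibitem[Gale and Shapley(1962)]{GS}
D.~Gale and L.~Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69(1).

\bibitem[Galichon et~al.(2023)Galichon, Ghelfi, and Henry]{GGH}
A.~Galichon, O.~Ghelfi, and M.~Henry (2023). Stable and extremely unequal. \emph{Economics Letters}; arXiv:2108.06587.

\bibitem[Galichon and Hsieh(2017)]{GH}
A.~Galichon and Y.-W.~Hsieh (2017). A theory of decentralized matching markets without transfers, with an application to surge pricing. Working paper.

\bibitem[Galichon et~al.(2019)Galichon, Kominers, and Weber]{GKW}
A.~Galichon, S.~Kominers, and S.~Weber (2019). Costly concessions: An empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy} 127(6).

\bibitem[Granot and Veinott(1985)]{GV}
F.~Granot and A.~Veinott (1985). Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research} 10(3).

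\bibitem[Greinecker and Kah(2021)]{GK}
M.~Greinecker and C.~Kah (2021). Pairwise stable matching in large economies. \emph{Econometrica} 89(6).

\bibitem[Mayr and Subramanian(1992)]{MS}
E.~Mayr and A.~Subramanian (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences} 44(2).

\bibitem[Menzel(2015)]{Menzel}
K.~Menzel (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83(3).

\bibitem[Miller et~al.(2013)Miller, Peng, and Xu]{MPX}
G.~Miller, R.~Peng, and S.~C.~Xu (2013). Parallel graph decompositions using random shifts. \emph{Proceedings of SPAA}.

\bibitem[Ostrovsky and Rosenbaum(2015)]{OR}
R.~Ostrovsky and W.~Rosenbaum (2015). Fast distributed almost stable matchings. \emph{Proceedings of PODC}.

\bibitem[P\k{e}ski(2017)]{Peski}
M.~P\k{e}ski (2017). Large roommate problem with non-transferable random utility. \emph{Journal of Economic Theory} 168.

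\bibitem[Pycia(2012)]{Pycia}
M.~Pycia (2012). Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80(1).

\bibitem[Sandholtz and Tai(2026)]{ST}
W.~Sandholtz and A.~Tai (2026). Continuity of stable marriage correspondences. arXiv:2610.17460.

\bibitem[Shapley and Shubik(1971)]{SS}
L.~Shapley and M.~Shubik (1971). The assignment game I: The core. \emph{International Journal of Game Theory} 1.

\bibitem[Vande~Vate(1989)]{VV}
J.~Vande~Vate (1989). Linear programming brings marital bliss. \emph{Operations Research Letters} 8(3).

\bibitem[Villani(2009)]{Villani}
C.~Villani (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs of Theorem~\ref{th_main} and Corollary~\ref{cor_exact}}\label{app_main}

\paragraph{The lottery.} Set
\[
m=\lceil2/\ep\rceil,\qquad L=8m/\delta,\qquad q=e^{-1/L},\qquad n=\lceil5L\ln L\rceil.
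\]
The tickets are $i/m$ for $i=0,\ldots,2n$, with probabilities $\lambda_i$ proportional to $q^i$. We refer to a ticket by its index $i$. Since $3\leq m\leq3/\ep$, we have $24\le 24/\delta\leq L\leq24/(\ep\delta)$. The number of tickets is $2n+1\leq11L\ln L$, which gives the bound in the theorem. Also, $m\leq n\leq L^2$ and $q^n\leq L^{-5}$. Therefore
\begin{equation}\label{eq_tails}
\lambda\{i<m\}=\frac{1-q^m}{1-q^{2n+1}}\leq\frac{2m}{L}=\frac\delta4,\qquad
\lambda\{i>n\}\leq q^n,\qquad 10n^2q^n\leq\frac{10}{L}\leq\frac\delta2.
\end{equation}

Fix a market, populations, $\alpha\geq3/\ep$, and an optimal plan $\gamma$. Put $r=e^{\alpha/m}\geq e$. The surplus is
\[
w(x,i,y,j)=\min\{r^ie^{\alpha u(x,y)},\ r^je^{\alpha v(x,y)}\},
\]
and we use this formula for all integers $i,j$. It satisfies
\begin{equation}\label{eq_homogeneous}
w(x,i+d,y,j+d)=r^d\,w(x,i,y,j),\qquad r^{\min\{i,j\}}\leq w(x,i,y,j)\leq r^{\min\{i,j\}+m}.
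\end{equation}

\paragraph{Prices.} We use Kantorovich duality in the following form \citep[Theorem~5.10]{Villani}. For a bounded continuous surplus $w$ on a product of Polish probability spaces, there are bounded Borel functions $\varphi$ and $\psi$ on the two factors such that
\begin{equation}\label{eq_duality}
\varphi+\psi\geq w\ \text{ everywhere},\qquad \varphi+\psi=w\ \text{ $\gamma$-almost everywhere}
\end{equation}
for every optimal plan $\gamma$.

Move a constant from one function to the other so that $\inf\varphi=0$. As $w>0$, this gives $\psi\geq0$. Next, replace $\varphi(x,i)$ by $\min\{\varphi(x,i),r^{i+m}\}$, and likewise for $\psi$. By nonnegativity and~\eqref{eq_homogeneous}, the inequality in~\eqref{eq_duality} survives. The equality survives because the prices have not increased. We may thus assume that
\begin{equation}\label{eq_price_bounds}
0\leq\varphi(x,i)\leq r^{i+m},\qquad0\leq\psi(y,j)\leq r^{j+m}.
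\end{equation}

For $d\in\{1,\ldots,n\}$ and $-d\leq i,j\leq2n-d$, define the shifted prices
\[
\varphi_d(x,i)=r^{-d}\varphi(x,i+d),\qquad\psi_d(y,j)=r^{-d}\psi(y,j+d).
\]
They also satisfy~\eqref{eq_price_bounds}. The key lemma says that they rarely exceed the surplus of a matched couple by much.

\begin{lemma}\label{lm_shift}
Let $B_d$ be the set of $(x,i,y,j)$ with $m\leq i,j\leq n$ and
\[
\max\{\varphi_d(x,i),\psi_d(y,j)\}>r\cdot w(x,i,y,j).
\]
Then $\gamma(B_d)\leq8nq^n$.
\end{lemma}

\begin{proof}
Let $\gamma_d$ be $q^{-d}$ times the image of $\gamma$ under $(x,i,y,j)\mapsto(x,i-d,y,j-d)$. By~\eqref{eq_homogeneous} and~\eqref{eq_duality}, we have $\varphi_d+\psi_d\geq w$ wherever the shifted prices are defined, with equality $\gamma_d$-almost everywhere. Let $J=\{0,\ldots,2n-d\}$, which contains $\{0,\ldots,n\}$. For $i\in J$ we have $q^{-d}\lambda_{i+d}=\lambda_i$. Hence the marginals of $\gamma$ and $\gamma_d$ agree on $X\times J$ and on $Y\times J$.

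Let $H$ be the odd nondecreasing function that vanishes on $[-r^m,r^m]$ and equals $\log_rz-m$ for $z\geq r^m$. For tickets in $J$, define
\[
a(x,i)=H\big(\varphi(x,i)-\varphi_d(x,i)\big),\qquad b(y,j)=H\big(\psi_d(y,j)-\psi(y,j)\big).
\]
Set $a(x,i)=0$ for $i\notin J$ and $b(y,j)=0$ for $j\notin J$. By~\eqref{eq_price_bounds}, $|a|,|b|\leq2n$. The agreement of the marginals gives
\begin{equation}\label{eq_same_integral}
\int(b-a)\diff\gamma=\int(b-a)\diff\gamma_d.
\end{equation}

\emph{The right-hand side is nonpositive.} Almost everywhere under $\gamma_d$, both tickets are at most $2n-d$ and $\varphi_d+\psi_d=w$. If both tickets are in $J$, then $\varphi_d+\psi_d\leq\varphi+\psi$. Thus $\psi_d-\psi\leq\varphi-\varphi_d$ and $b\leq a$. Otherwise one ticket is negative, so $\varphi_d,\psi_d\leq w\leq r^m$. In that case, $a\geq0$, because either $i\notin J$ or $\varphi-\varphi_d\geq-r^m$. In the same way, $b\leq0$.

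\emph{A lower bound on the left-hand side.} Almost everywhere under $\gamma$, we have $\varphi+\psi=w$, and hence $\varphi,\psi\le w$. If both tickets are in $J$, then $\varphi+\psi\leq\varphi_d+\psi_d$, so $b\geq a$.

Suppose in addition that the point lies in $B_d$. Then $w\geq r^m$. If $\psi_d>rw$, then $\psi_d-\psi\geq(r-1)w$ and $\varphi-\varphi_d\leq w$. If $\varphi_d>rw$, then $\varphi-\varphi_d\leq-(r-1)w$ and $\psi_d-\psi\geq-w$. In both cases,
\[
b-a\geq H\big((r-1)w\big)-H(w)=\log_r(r-1)\geq\tfrac12,
\]
since $(r-1)^2\geq r$ for $r\geq e$.

The points with a ticket outside $J$ have $\gamma$-mass at most $2q^n$ by~\eqref{eq_tails}. At such points one of $a,b$ is zero, so $b-a\geq-2n$. Altogether, \eqref{eq_same_integral} yields $\frac12\gamma(B_d)-4nq^n\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Let $\pi$ be the marginal of $\gamma$ on $X\times Y$. Let $G$ be the Borel set of couples $(x,y)$ such that
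\begin{equation}\label{eq_G}
\varphi(x,k)\leq r^{k+1}e^{\alpha u(x,y)}\quad\text{and}\quad\psi(y,k)\leq r^{k+1}e^{\alpha v(x,y)}\qquad\text{for all }k\in\{n,\ldots,n+m\}.
\end{equation}

First we bound $\pi(G)$. Take $(x,i,y,j)$ with $m\leq i,j\leq n$ and $\varphi+\psi=w$ that lies in none of $B_1,\ldots,B_n$. For $k\in\{n,\ldots,n+m\}$, the difference $d=k-i$ is in $\{0,\ldots,n\}$. Then
\[
\varphi(x,k)\leq r^{d+1}w(x,i,y,j)\leq r^{k+1}e^{\alpha u(x,y)},
\]
where the first inequality follows from the definition of $B_d$ if $d\geq1$, and from $\varphi\leq w$ if $d=0$. The same argument with $d=k-j$ applies to $\psi$. So $(x,y)\in G$. By Lemma~\ref{lm_shift} and~\eqref{eq_tails},
\[
1-\pi(G)\leq2\lambda\{i<m\}+2\lambda\{i>n\}+8n^2q^n\leq\frac\delta2+10n^2q^n\leq\delta.
\]

It remains to show that $G$ is $\ep$-stable. Suppose that $(x_1,y_1),(x_2,y_2)\in G$ satisfy~\eqref{eq_block}. Since $|u-v|\leq1$, there are $k,l\in\{n,\ldots,n+m\}$ with
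\[
\Big|u(x_1,y_2)+\frac km-v(x_1,y_2)-\frac lm\Big|\leq\frac1{2m}.
\]
Put $P=r^ke^{\alpha u(x_1,y_2)}$ and $Q=r^le^{\alpha v(x_1,y_2)}$, so that $\max\{P,Q\}\leq r^{1/2}\min\{P,Q\}$. As $e^{\alpha\ep}\geq r^2$, inequalities~\eqref{eq_block} and~\eqref{eq_G} give $\varphi(x_1,k)\leq P/r$ and $\psi(y_2,l)\leq Q/r$. By~\eqref{eq_duality},
\[
\min\{P,Q\}=w(x_1,k,y_2,l)\leq\frac{P+Q}{r}\leq\big(r^{-1}+r^{-1/2}\big)\min\{P,Q\}.
\]
This is impossible, because $e^{-1}+e^{-1/2}<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_exact}]
Limit points exist because $\Pi(\mu,\nu)$ is weakly compact. Suppose that $\pi_k\to\pi$ along a subsequence. Let $O_\ep\subset(X\times Y)^2$ be the open set defined by~\eqref{eq_block}. For $\ep>0$ and all large $k$, we have $(\pi_k\times\pi_k)(O_\ep)\leq2\delta_k$. Hence $(\pi\times\pi)(O_\ep)=0$. The open set $O_0=\bigcup_{j\ge1}O_{1/j}$ is then null, so it does not meet $\supp(\pi)\times\supp(\pi)$. Thus $\supp(\pi)$ is $0$-stable, which proves part~1.

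For part~2, the outcome gives mass more than $1-1/N$ to an $\ep$-stable set $G$. So does some deterministic matching in the decomposition, and all $N$ of its couples must then lie in $G$. Any strict gain in utility is at least $1/N>\ep$, so this matching has no blocking pair.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop_no_lottery} and Theorem~\ref{th_lower}}\label{app_lower}

\begin{proof}[Proof of Proposition~\ref{prop_no_lottery}]
Omit the ticket from the notation and put $V(x,y)=w(x,y)-w(x,\out)-w(\out,y)$. Suppose that $u(x,y)>u(x,y')+\ep$. Take $\mu$ uniform on $\{x,\out\}$ and $\nu$ uniform on $\{y,y'\}$. The matching with couples $(x,y')$ and $(\out,y)$ is blocked by $(x,y)$. Each couple has mass $1/2>\delta$, so this matching is not $(\ep,\delta)$-stable and cannot be optimal. Hence
\[
w(x,y)+w(\out,y')>w(x,y')+w(\out,y),
\]
that is, $V(x,y)>V(x,y')$. The other implication is symmetric.
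\end{proof}

For Theorem~\ref{th_lower}, we work with finite transport problems in which parallel edges are allowed. There are left and right nodes with prescribed masses, and each edge joins a left node to a right node and has a surplus. A plan assigns nonnegative masses to edges, with the prescribed total at every node.

The \emph{difference flow} of two plans $\gamma$ and $\gamma'$, possibly for different node masses, is defined as follows. An edge $e$ points from left to right if $\gamma'_e>\gamma_e$ and from right to left if $\gamma'_e<\gamma_e$, and it carries the flow $|\gamma'_e-\gamma_e|$. The next fact is standard.

\begin{lemma}\label{lm_acyclic}
Let $\gamma$ be an optimal plan. For any other feasible node masses, there is an optimal plan $\gamma'$ such that the difference flow has no directed cycle.
\end{lemma}

\begin{proof}
Choose an optimal $\gamma'$ that minimizes $\sum_e|\gamma'_e-\gamma_e|$. Given a simple directed cycle, let $C$ equal $1$ on its left-to-right edges, $-1$ on its right-to-left edges, and $0$ elsewhere. For small $\tau>0$, the plans $\gamma+\tau C$ and $\gamma'-\tau C$ are feasible for the old and new masses, respectively. Optimality of $\gamma$ means that $C$ has nonpositive surplus. So $\gamma'-\tau C$ is optimal and closer to $\gamma$, a contradiction.
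\end{proof}

The second lemma shows that a small proportional change in masses can rematch almost everyone only if there are many nodes.

\begin{lemma}\label{lm_growth}
Let $0<\delta\le10^{-3}$ and $0\leq\theta<\theta'\leq6\delta$. Consider $R$ distinguished right nodes with nonnegative weights $\omega_1,\ldots,\omega_R$ summing to one. Let $\gamma$ and $\gamma'$ be plans with an acyclic difference flow. Suppose that, from $\gamma$ to $\gamma'$, the mass of distinguished node $z$ falls from $(1-\theta)\omega_z$ to $(1-\theta')\omega_z$, no other right node loses mass, and the left masses do not change. If a set $E$ of edges incident to distinguished nodes satisfies
\[
\gamma(E)\geq1-\theta-7\delta\qquad\text{and}\qquad\gamma'(E)\leq7\delta,
\]
then $R\geq\dfrac{\ln(1/\delta)}{8(\theta'-\theta)}$.
\end{lemma}

\begin{proof}
Put $\Delta=\theta'-\theta$. Order all nodes so that the flow moves forward, and number the distinguished nodes in this order. Let $W_z=\omega_1+\cdots+\omega_z$, with $W_0=0$. The net outflow is $\Delta\omega_z$ at distinguished node $z$ and is nonpositive at all other nodes. No flow enters the initial segment of nodes that ends with $z$, and all flow out of $z$ leaves this segment. So the total flow out of $z$ is at most $\Delta W_z$.

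Let $E_z$ be the set of edges in $E$ incident to $z$. The flow out of $z$ is at least
\[
\gamma(E_z)-\gamma'(E_z)=(1-\theta)\omega_z-\eta_z,
\]
where this equation defines $\eta_z$. We have $\eta_z\geq0$ and $\sum_z\eta_z\leq14\delta$. Since $1-\theta\geq1/2$, the two bounds give $\omega_z\leq2\Delta W_z+2\eta_z$, or
\[
(1-2\Delta)W_z\leq W_{z-1}+2\eta_z.
\]
Iterating, and using $(1-2\Delta)^{-1}\leq e^{4\Delta}$ for $\Delta\leq1/4$, we obtain $1=W_R\leq28\delta\,e^{4\Delta R}$. The claim follows because $28\delta\leq\sqrt\delta$.
\end{proof}

In both parts of the theorem, we use the following populations in $M_N$. The measure $\mu$ puts mass $3\delta$ on $\out$, and $\nu_\theta$ puts mass $\theta\in[0,6\delta]$ on $\out$. The remaining mass on each side is uniform over real types. Let $K$ be the number of tickets. For an outcome $\pi$, we write $G$ for an $\ep$-stable set with $\pi(G)\geq1-\delta$. Since $\ep<1/N$, every strict gain in utility exceeds $\ep$.

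\begin{proof}[Proof of Theorem~\ref{th_lower}, part 1]
Let $\pi$ be an outcome at $\theta=0$. Couples $(\out,y)$ with real $y$ have mass $3\delta$, so $G$ contains one. Let $x=y-1$. Then $(x,x)\notin G$, as otherwise $(x,y)$ would block. Hence $\pi(x,x)\leq\delta$ and $\pi(x,y)\geq\frac12-\frac52\delta$, which leaves $\pi(y,y)\leq\frac52\delta$. The real types in $X$ have mass $1-3\delta$, and all have real partners. So offset $1$ has mass at least $1-7\delta$.

Now let $\pi$ be an outcome at $\theta=6\delta$. Couples $(x,\out)$ with real $x$ have mass at least $3\delta$, so $G$ contains one. Then $(x+1,x)\notin G$, as otherwise $(x,x)$ would block. Hence $\pi(x+1,x)\leq\delta$. Type $x$ in $Y$ has mass $\frac12-3\delta$, of which at most $3\delta$ is matched with $\out$. Thus $\pi(x,x)\geq\frac12-7\delta$. Type $x$ in $X$ has mass $\frac12-\frac32\delta$, which leaves $\pi(x,x+1)\leq\frac{11}2\delta$. So offset $1$ has mass at most $7\delta$.

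Take an optimal plan at $\theta=0$ and the optimal plan at $\theta'=6\delta$ supplied by Lemma~\ref{lm_acyclic}. Apply Lemma~\ref{lm_growth} to the $2K$ nodes $(y,t)$ with real $y$, with weights $\lambda(t)/2$, and to the set $E$ of edges with offset $1$. It gives $2K\geq\ln(1/\delta)/(48\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_lower}, part 2]
\emph{Reduction by symmetry.} On each side, merge the real types that hold the same ticket into one node. Join each pair of real nodes by $N$ parallel edges, one per offset, and join every other pair of opposite nodes by one edge. Because the scheme is welfarist, each edge has a well-defined surplus.

Every plan induces a plan of this reduced problem with the same value. Conversely, a reduced plan lifts to a plan with the same value if we spread the mass of each edge evenly over the couples it represents. So the lifts of optimal reduced plans are optimal, and their outcomes are $(\ep,\delta)$-stable. In such an outcome, the $N$ couples with a given offset have equal masses. The same holds for the $N$ couples $(x,\out)$ with real $x$, and for the $N$ couples $(\out,y)$ with real $y$.

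\emph{Heavy offsets.} For an optimal reduced plan, fix a set $G$ for its outcome. Call an offset \emph{heavy} if $G$ contains more than $N/2$ couples with that offset. We record three facts.

(i) Offsets that are not heavy have total mass at most $2\delta$, since at least half of their mass is outside $G$. Heavy offsets therefore have mass at least $1-\theta-5\delta>0$.

(ii) Any two heavy offsets differ by at most one. Suppose that $k$ and $l\geq k+2$ are heavy. More than half of the residues $x$ satisfy $(x,x+k)\in G$, and more than half satisfy $(x+k+1-l,\ x+k+1)\in G$. Some $x$ satisfies both, and then $(x,x+k+1)$ blocks.

(iii) At $\theta=0$ only offset $N-1$ is heavy, and at $\theta=6\delta$ only offset $0$ is heavy. Indeed, at $\theta=0$ the couples $(\out,y)$ with real $y$ have mass $3\delta$, so $G$ contains at least $2N/3$ of them. If $k\le N-2$ were heavy, some $x$ would have both $(x,x+k)\in G$ and $(\out,x-1)\in G$, and $(x,x-1)$ would block. At $\theta=6\delta$, the set $G$ contains at least $2N/3$ couples $(x,\out)$ with real $x$. If $l\geq1$ were heavy, some $x$ would have both $(x,\out)\in G$ and $(x-l,x)\in G$, and $(x,x)$ would block.

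\emph{A fast switch.} Put $\theta_j=6\delta j/(N-2)$ for $j=0,\ldots,N-2$. By Lemma~\ref{lm_acyclic}, we can choose optimal reduced plans $\gamma_j$ at $\theta_j$ so that consecutive plans have acyclic difference flows. Let $T_j$ be the set of heavy offsets of $\gamma_j$. If $T_j$ meets $T_{j+1}$, then $\min T_{j+1}\geq\min T_j-1$ by~(ii). By~(iii), the minimum falls by $N-1$ in $N-2$ steps. So $T_j\cap T_{j+1}$ is empty for some $j$.

Let $E$ consist of the edges with offsets in $T_j$. By~(i), $\gamma_j(E)\geq1-\theta_j-5\delta$ and $\gamma_{j+1}(E)\leq2\delta$. Apply Lemma~\ref{lm_growth} to the $K$ real right nodes, with weights $\lambda(t)$. We get
\[
K\geq\frac{(N-2)\ln(1/\delta)}{48\delta}\geq\frac{\ln(1/\delta)}{96\ep\delta},
\]
since $N-2\geq1/\ep-3\geq1/(2\ep)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_three}}\label{app_three}

Rescale masses so that each side has total mass $4$. Let seniors have mass $1$ in each occupation, and let open firms have mass $\theta\in[0,5/2]$.\footnote{For $\theta\leq2$, giving each open firm exactly one senior is stable, since no firm can gain. For $\theta\geq1$, pairing all seniors at open firms is stable, since a firm can gain only in a team with a senior and no senior can gain.} Consider an $(\ep,\delta)$-stable matching and the corresponding set $G$. The mass outside $G$ is at most $D=4\delta<1/8$. Let $a$ be the mass of teams consisting of an open firm and two seniors. We claim that
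\begin{align}
a>D\ &\Longrightarrow\ \theta+a\geq2-2D,\label{eq_wall_one}\\
a<1-D\ &\Longrightarrow\ \theta+a\leq2+D.\label{eq_wall_two}
\end{align}

Suppose that $a>D$. Then $G$ contains an open firm with utility $1/2$. In each occupation, juniors at closed firms have mass at least $4-\theta-1\geq1/2>D$, so $G$ also contains a junior of each occupation with utility $0$. If $G$ contained a senior at a closed firm, this senior would block together with the open firm and a junior of the other occupation. So, in each occupation, seniors at open firms have mass at least $1-D$. It follows that $\theta\geq2(1-D)-a$, which is~\eqref{eq_wall_one}.

Suppose that $a<1-D$. Then $G$ contains a senior of each occupation with utility at most $1/2$. If $G$ contained an open firm without seniors, this firm would block together with these two. So open firms without seniors have mass at most $D$. Open firms with at least one senior have mass at most $2-a$. This gives~\eqref{eq_wall_two}.

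Now suppose that a regular rule selects only $(\ep,\delta)$-stable matchings. Let $A(\theta)$ be the set of values of $a$ it selects. Each $A(\theta)$ is a nonempty interval, and the graph of $A$ is compact.

By~\eqref{eq_wall_one}, $1/4\notin A(\theta)$ for $\theta\in[0,3/2]$. The set of such $\theta$ for which $A(\theta)$ meets $[0,1/4]$ and the set for which it meets $[1/4,1]$ are therefore disjoint. They are closed and cover $[0,3/2]$, so one of them is empty. Since $A(0)=\{0\}$, we conclude that $A(3/2)\subset[0,1/4)$.

By~\eqref{eq_wall_two}, $3/4\notin A(\theta)$ for $\theta\in[3/2,5/2]$, and $A(5/2)\subset[1-D,1]$. The same argument gives $A(3/2)\subset(3/4,1]$. The two inclusions contradict the nonemptiness of $A(3/2)$. \qed

\end{document}
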